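\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathrm{d}}}
\newcommand{\Trev}{T_{\mathrm{rev}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The Price of Detailed Balance: Number of Jumps and Time in the Markov Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Maxallent approach rests on Gorban's second decomposition theorem: at a given
distribution, the velocity of any Markov chain is also the velocity of a chain with
detailed balance and the same equilibrium. The theorem does not say how fast the second
chain has to be. We find how far it can be improved in this direction. We consider
$n\geq 3$ states, a fixed positive equilibrium and time-dependent rates, with transitions
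allowed between all pairs of states. Every trajectory can be reproduced under detailed
balance with at most $2-\frac{1}{n-1}$ times the expected number of jumps and at most
$n-1$ times the exit rates. Neither constant can be reduced, even if only the two ends of
the trajectory are prescribed. The main result concerns the time needed to connect these
ends exactly when all exit rates are at most one. For processes of duration
$T\leq\sqrt{n}$, the largest slowdown caused by detailed balance is $\min\{n,\ln(n/T)\}$,
up to absolute constant factors. Thus, the slowdown $n-1$ of infinitesimal steps does not
accumulate, but a logarithmic slowdown cannot be removed. The upper bounds hold for all
positive equilibria. The lower bounds are given by a simple cycle with constant rates and
the equidistribution as its equilibrium.
\end{abstract}

\end{frontmatter}

\section{Introduction\label{sec1}}

Detailed balance entered kinetics together with the $H$-theorem \cite{Boltzmann1872}.
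Fifteen years later, Boltzmann found that a weaker, cyclic balance is enough for the
growth of entropy \cite{Boltzmann1887}. Since then, two classes of kinetic systems have
been compared many times. In the theory of sampling, the comparison favours the larger
class: a chain without detailed balance may mix much faster \cite{DHN2000}. In the theory
of attainable distributions, the classes turned out to be equivalent. A.~N.~Gorban,
P.~A.~Gorban and G.~Judge introduced the Markov order and found that its cone of possible
velocities is generated by the reversible transitions $A_i\rightleftharpoons A_j$
\cite{GGJ2010,GorbanEq}. This is the {\em second decomposition theorem} of
\cite{Maxallent}, where it serves to describe the conditional maximizers of all entropies.
Lostaglio and Korzekwa proved that sequences of such transitions realize all the
transformations of populations available to Markovian thermal processes \cite{LK2022}.
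For the equidistribution, attainability by equalizing processes was studied earlier by
Zylka \cite{Zylka1985}.

These equivalence results put no bound on the rate constants. For the cycle
$A_1\to A_2\to A_3\to A_1$ with unit equilibrium flux and ratios $x_i=p_i/p_i^*$ ordered
as $x_1<x_2<x_3$, the construction of \cite[Appendix~B]{Maxallent} assigns the flux
$(x_3-x_1)/(x_2-x_1)$ to $A_1\rightleftharpoons A_2$. This number is unbounded. So, we
have to ask whether the equivalence survives when speed is a limited resource.

Related questions are studied in stochastic thermodynamics. At a fixed rate of jumps, the
entropy production is minimized under detailed balance \cite{Dechant2022}. If the
symmetric parts of the rate constants are fixed, then this is no longer true
\cite{RS2021}, but the loss is at most a factor $4/3$ \cite{MD2026}. In these works the
instantaneous equilibrium is a control. In the Markov order it is given, and only the
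barriers between states can be changed; for this type of control see also
\cite{WangLu2026}. We do not know of an earlier bound on the price of detailed balance in
this setting, either in jumps or in time.

\subsection{The price of detailed balance, measure \#1: number of jumps}

Let $A_1,\ldots,A_n$ be the states, $n\geq 3$, and let $P^*$ be a positive equilibrium.
We write $\pi_i=p_i^*$ and $x_i=p_i/\pi_i$. If $q_{ij}$ is the rate constant of
$A_j\to A_i$, then $w_{ij}=q_{ij}\pi_j$ is the equilibrium flux of this transition.

A {\em process} is a family of non-negative integrable functions $w_{ij}(t)$ ($i\neq j$)
on a finite time interval, subject to the balance condition
$\sum_j w_{ij}=\sum_j w_{ji}=:d_i$. Its Kolmogorov equation is
\begin{equation}\label{master}
\pi_i\frac{\D x_i}{\D t}=\sum_{j,\,j\neq i}w_{ij}(t)(x_j-x_i)\;\;(i=1,\ldots,n).
\end{equation}
The process is {\em reversible} if $w_{ij}=w_{ji}$ at all times. All pairs of states may
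be connected. The {\em exit rate} of $A_i$ is $d_i/\pi_i$. The {\em jump rate} is
$\sum_i d_ix_i$, and its time integral is the expected number of jumps, $N$.

We prove that every solution of (\ref{master}) is also a solution for a reversible process
with the same equilibrium and
$$\boxed{N_{\rm rev}\leq\left(2-\frac{1}{n-1}\right)N.}$$
The constant is the best possible for every $n$ (Theorems~\ref{ThJumps} and
\ref{ThLower}).

\subsection{The price of detailed balance, measure \#2: time}

The total number of jumps does not show how they are shared among the states. One state
may have to do almost all the work, and then it becomes a bottleneck. Let us call a process
{\em admissible} if all its exit rates are at most one. A process with exit rates at most
$K(t)$, where $K\geq 1$, becomes admissible after a change of time, and its duration
becomes $\int K\,\D t$.

\begin{definition}
$\Trev(P^0,P^1)$ is the infimum of the durations of the admissible reversible processes
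with equilibrium $P^*$ that transform $P^0$ exactly into $P^1$. The {\em slowdown}
$S(n,T)$ is the supremum of $\Trev(P^0,P^1)/T$ over all positive $P^*$ on $n$ states and
all $P^0,P^1$ connected by an admissible process of duration $T$ with equilibrium $P^*$.
\end{definition}

For infinitesimal steps the slowdown is large: $S(n,T)\to n-1$ as $T\to 0$. A finite
process consists of infinitesimal steps, so one might expect the same order for $T=1$. The
answer is different (Corollary~\ref{CorMain}):
\begin{equation}\label{main}
\boxed{\frac{1}{14}\min\left\{n,\ln\frac{n}{T}\right\}\leq S(n,T)\leq
320\min\left\{n,\ln\frac{n}{T}\right\}\quad(0<T\leq\sqrt{n}).}
\end{equation}
The upper bound $S(n,T)\leq160\ln n$ holds for all $T\geq 1$, including $T>\sqrt n$. It
does not depend on the equilibrium or on the way the rates vary in time.

\subsection{Main tool: transfers of probability}

A reversible transition moves probability from the state with the larger ratio (the {\em
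donor}) to the state with the smaller ratio (the {\em receiver}). To move it at rate $J$
across a gap $\delta$ between the ratios, we need the equilibrium flux $J/\delta$. Hence,
small gaps are expensive.

We first represent a general process as a family of such transfers. Then we remove the
transfers made across gaps that have become too small, or that were opened by earlier
transfers. A separation argument shows that they can be replaced at a bounded cost. It uses
a monotonic function $\eta$ built from a linear functional, as in the proof of Theorem~1 of
\cite{Maxallent}; here we need a quantitative version of that construction. Finally, we put
the transfers in an order in which they do not close each other's gaps. For this we use
the exchange of two routes, familiar from the transportation problem.

The lower bounds use the Burg entropy \cite{Burg1967} of a part of the system. A
reversible process can reduce this entropy only at a limited rate, and a cycle can do it
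much faster.

\section{Reversible simulation of a short process\label{Sec:short}}

In this section we fix an admissible process on $[0,\tau]$ and its solution $x(t)$, which
connects $P^0\neq P^*$ with $P^1$. We assume that
\begin{equation}\label{param}
0<\tau\leq\frac{1}{16n^6},\quad\mbox{and put}\quad\varepsilon=\frac{1}{n^2}.
\end{equation}
By the maximum principle, all $x_i(t)$ stay between $\min_jx_j(0)$ and $\max_jx_j(0)$.

For a real {\em level} $z$, define the densities of gain and loss
$$g_i^+(t,z)=\sum_{j:\;x_i(t)<z<x_j(t)}w_{ij}(t),\qquad
g_i^-(t,z)=\sum_{j:\;x_j(t)<z<x_i(t)}w_{ij}(t).$$
They lie between $0$ and $\pi_i$. Let
$$a_i(t)=\frac{1}{\pi_i}\int_0^t\!\!\int g_i^+\,\D z\,\D s,\qquad
b_i(t)=\frac{1}{\pi_i}\int_0^t\!\!\int g_i^-\,\D z\,\D s.$$
Then (\ref{master}) gives $x_i(t)=x_i(0)+a_i(t)-b_i(t)$. Due to the balance condition, the
equilibrium fluxes into and out of the set $\{i\,|\,x_i(t)<z\}$ are equal. Therefore,
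\begin{equation}\label{levelbalance}
\sum_ig_i^+(t,z)=\sum_ig_i^-(t,z)=:F(t,z)
\end{equation}
for all $z$ different from the $x_j(t)$.

For an ordered pair $e=(i,k)$, with receiver $i$ and donor $k$, put
$$J_e(t)=\int\frac{g_i^+(t,z)\,g_k^-(t,z)}{F(t,z)}\,\D z,\qquad
\delta_e(t)=x_k(t)-x_i(t),\qquad\mu_e=\min\{\pi_i,\pi_k\},$$
where $0/0=0$. Let $\gamma^e$ be the vector with $\gamma^e_i=1$, $\gamma^e_k=-1$ and
zeros elsewhere. By (\ref{levelbalance}),
$$\sum_kJ_{(i,k)}=\pi_i\dot a_i,\qquad\sum_iJ_{(i,k)}=\pi_k\dot b_k,\qquad
\frac{\D P}{\D t}=\sum_eJ_e\gamma^e.$$
Only the levels between $x_i$ and $x_k$ contribute to $J_e$, and $J_e=0$ unless
$\delta_e>0$. Hence, for every $r>0$,
\begin{equation}\label{weak}
\sum_{k:\;\delta_{(i,k)}\leq r}J_{(i,k)}\leq\pi_ir,\qquad
\sum_{i:\;\delta_{(i,k)}\leq r}J_{(i,k)}\leq\pi_kr.
\end{equation}
In particular, $J_e\leq\mu_e\delta_e$ if $\delta_e>0$.

Let us introduce the {\em length} $D_e$ of a pair and its {\em guaranteed gap} $G_e$:
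$$D_e=x_k(0)-x_i(0),\qquad G_e(t)=D_e-a_i(t)-b_k(t).$$
The function $G_e$ does not increase, and $\delta_e=G_e+a_k+b_i\geq G_e$. Unlike
$\delta_e$, the guaranteed gap remains a lower bound for the gap if some transfers are
cancelled.

\begin{definition}
A pair $e$ is {\em regular} at time $t$ if $D_e>0$, $G_e(t)\geq\varepsilon D_e$ and
$\delta_e(t)\leq2G_e(t)$.
\end{definition}

Let $R_e$ be the integral of $J_e$ over the times when $e$ is regular. For $D_e>0$ we have
$R_e\leq2\tau\mu_eD_e$. The first proposition replaces all the irregular transfers. We
write $y_+=\max\{y,0\}$.

\begin{proposition}\label{PropDual}
There exist numbers $0\leq R'_e\leq R_e$ and $C_e\geq0$, indexed by the pairs with
$D_e>0$, such that
$$P^1-P^0=\sum_e(R'_e+C_e)\gamma^e,\qquad\sum_e\frac{C_e}{\mu_eD_e}\leq2\tau.$$
\end{proposition}

\begin{proof}
The vectors of this form fill a compact convex set. Its support function is
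$$\psi\mapsto\sum_eR_e(\psi\cdot\gamma^e)_++2\tau\max_e\mu_eD_e(\psi\cdot\gamma^e)_+,$$
where $e$ runs over the pairs with $D_e>0$. By the separation theorem
\cite{Rockafellar1970} and homogeneity, it is sufficient to prove the following. If
\begin{equation}\label{dualcond}
\mu_eD_e(\psi_i-\psi_k)\leq1\;\mbox{ for all }e=(i,k)\mbox{ with }D_e>0,
\end{equation}
then
\begin{equation}\label{dualgoal}
\Psi:=\psi\cdot(P^1-P^0)\leq\sum_eR_e(\psi\cdot\gamma^e)_++2\tau.
\end{equation}
We may assume that $\Psi>0$.

{\em A monotonic function.} For $\min_jx_j(0)<z\leq\max_jx_j(0)$, let $\bar z$ be the
smallest of the values $x_j(0)\geq z$, and put
$$\eta(z)=\max_{i:\;x_i(0)<z}\left(\psi_i-\frac{1}{\pi_i(\bar z-x_i(0))}\right).$$
This function is non-decreasing and has at most $n-1$ steps. Extend it by a large negative
constant on the left and a large positive constant on the right. The functions
$f_i(z)=\psi_i-\eta(z)$ are non-increasing, and
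\begin{equation}\label{eta0}
\pi_if_i(z)(z-x_i(0))\leq1\;\mbox{ for all }i,z.
\end{equation}
Indeed, on the two extensions the left hand side is non-positive. Between them, for
$x_i(0)<z$ the inequality follows from the definition of $\eta$. If $x_k(0)>z$, then
$x_k(0)\geq\bar z$, and for every $i$ with $x_i(0)<z$ condition (\ref{dualcond}) gives
$$\psi_i-\psi_k\leq\frac{1/\pi_i+1/\pi_k}{x_k(0)-x_i(0)}\leq
\frac{1}{\pi_i(\bar z-x_i(0))}+\frac{1}{\pi_k(x_k(0)-z)}.$$
Maximization over $i$ gives (\ref{eta0}) for $k$. Below we use only (\ref{eta0}),
monotonicity and the number of steps. These properties are preserved when we change the
signs of $x$ and $\psi$ and replace $\eta(z)$ by $-\eta(-z)$. This reflection exchanges
gains and losses.

By (\ref{levelbalance}),
$$\Psi=\sum_i\int_0^\tau\!\!\int f_i(z)\,(g_i^+-g_i^-)\,\D z\,\D t=\Psi_+-\Psi_-,$$
where $\Psi_+$ and $\Psi_-$ collect the positive and the negative parts of the integrands.
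Note that $g_i^+$ and $g_i^-$ are supported on different sides of $x_i(t)$.

{\em The estimate at later times.} We claim that
\begin{equation}\label{etat}
\pi_if_i(z)(z-x_i(t))\leq1+\Psi_-\;\mbox{ for all }i,z,t.
\end{equation}
By reflection, it is enough to consider $z>x_i(t)$ and $f_i(z)>0$. Let
$y=\min\{z,x_i(0)\}$. If $y>x_i(t)$, then after its last visit to $y$ before time $t$, the
state $i$ has lost at least $\pi_i(y-x_i(t))$. This loss occurred at levels below $z$,
where $f_i\geq f_i(z)$. Therefore, $\pi_if_i(z)(y-x_i(t))_+\leq\Psi_-$. Now (\ref{etat})
follows from (\ref{eta0}), because $z-x_i(t)\leq(z-x_i(0))_++(y-x_i(t))_+$.

For given $i$ and $t$, the integrand is positive only where $f_i(z)(z-x_i(t))>0$. Since
$f_i$ is monotonic, this set lies on one side of $x_i(t)$. By (\ref{etat}) and
$g_i^\pm\leq\pi_i$, each step of $\eta$ contributes at most $1+\Psi_-$ to the integral of
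the positive part in $z$. Hence, $\Psi_-<\Psi_+\leq\tau n^2(1+\Psi_-)$, and
\begin{equation}\label{neg}
\Psi_-\leq2\tau n^2\leq1.
\end{equation}

{\em Irregular pairs.} Let $e=(i,k)$ be irregular at time $t$, with
$\delta=\delta_e(t)>0$. We show that
\begin{equation}\label{irreg}
\mu_e\delta(\psi_i-\psi_k)\leq2\varepsilon+16\tau n^2.
\end{equation}
If $\delta\leq2G_e(t)$, then $D_e>0$ and irregularity means $G_e(t)<\varepsilon D_e$. So,
$\delta<2\varepsilon D_e$, and (\ref{dualcond}) gives (\ref{irreg}).

If $\delta>2G_e(t)$, then $a_k(t)+b_i(t)>\delta/2$. By reflection, we may assume that
$a_k(t)>\delta/4$. Let $t_0$ be the last time before $t$ when $x_k=x_k(t)-\delta/4$, and
let $t_0=0$ if there is no such time. In both cases, $x_k\geq x_k(t)-\delta/4$ on
$[t_0,t]$, and the gain of $k$ on this interval is at least $\pi_k\delta/4$. Take
$z=x_k(t)+\delta/\varepsilon$. The part of this gain that comes from levels below $z$ is
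at most
$$\tau\pi_k(\delta/\varepsilon+\delta/4)\leq\pi_k\delta/8.$$
Thus, at least $\pi_k\delta/8$ comes from levels above $z$, where $f_k\leq f_k(z)$.
Consequently, $-\pi_k\delta f_k(z)\leq8\Psi_-\leq16\tau n^2$. On the other hand,
$z-x_i(t)\geq\delta/\varepsilon$, so (\ref{etat}) and (\ref{neg}) give
$\pi_i\delta f_i(z)\leq2\varepsilon$. Since $\psi_i-\psi_k=f_i(z)-f_k(z)$, we obtain
(\ref{irreg}).

It remains to split $\Psi=\sum_e\int J_e\,\psi\cdot\gamma^e\,\D t$ into the regular and
irregular parts. The first is at most $\sum_eR_e(\psi\cdot\gamma^e)_+$. At each time, at
most $n^2/2$ pairs have $\delta_e>0$, and for them $J_e\leq\mu_e\delta_e$. By
(\ref{irreg}), the second part is at most
$\tau\frac{n^2}{2}(2\varepsilon+16\tau n^2)\leq2\tau$. This proves (\ref{dualgoal}).
\end{proof}

Proposition~\ref{PropDual} gives the right total displacement. We still have to decide when
each transfer is made.

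A {\em plan} is a finite list of transfers. A transfer $e$ has a pair $(i,k)$ of positive
length and an amount $c_e>0$; the same pair may occur several times. We keep the notations
$D_e$, $\mu_e$, $\gamma^e$ for the pair of $e$, and require $\sum_ec_e\gamma^e=P^1-P^0$.
Each transfer is either {\em timed} or {\em free}. There is at most one timed transfer per
pair, and its amount is at most $R_e$. The {\em cost} of a transfer is
$\theta_e=c_e/(\mu_eD_e)$. In all our plans $\theta_e\leq2\tau$. Put
$$\lambda=\frac{1}{8n^4},\qquad\rho=\frac{2\tau}{\lambda}\leq\frac{1}{n^2}\leq\frac19.$$

We write $e\to_ve'$ if the state $v$ is the receiver of both transfers or the donor of
both, and $c_{e'}\geq\lambda\pi_vD_e$. This means that $e'$ is large enough to affect the
gap of $e$. We write $e\to e'$ if this holds for some $v$. Because
$c_e\leq2\tau\pi_vD_e$ and $c_{e'}\leq2\tau\pi_vD_{e'}$,
\begin{equation}\label{scales}
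e\to e'\;\mbox{ implies }\;c_e\leq\rho c_{e'}\;\mbox{ and }\;D_e\leq\rho D_{e'}.
\end{equation}
In particular, $e\to_ve'\to_ve''$ implies $e\to_ve''$.

\begin{proposition}\label{PropPlan}
There exists a plan with at most $3n^2/2$ transfers, each of cost at most $2\tau$, such
that
\begin{enumerate}
\item the total cost of the free transfers is at most $4\tau$;
\item if $e$ is timed and $e\to_ve'\to_ue''$, then $u=v$, and hence $e\to_ve''$.
\end{enumerate}
\end{proposition}

\begin{proof}
Start from Proposition~\ref{PropDual}, with the non-zero $R'_e$ as the timed amounts and
the non-zero $C_e$ as the free amounts. There are at most $n^2/2$ transfers of each kind.

Suppose that $e$ is timed and $e\to_ve'\to_ue''$ with $u\neq v$. Then $u$ and $v$ are the
two ends of $e'$. Let $v$ be the receiver; the other case is symmetric. The pairs of
$e,e',e''$ have the form $(i,k)$, $(i,l)$, $(j,l)$. Delete $e$, reduce the amount of $e''$
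by $c_e$, and add two free transfers of amount $c_e$ with the pairs $(i,l)$ and $(j,k)$.
The reduction is possible because $c_e\leq\rho^2c_{e''}$. The total displacement is
preserved, since
$$\gamma^{(i,k)}+\gamma^{(j,l)}=\gamma^{(i,l)}+\gamma^{(j,k)}.$$
The new lengths are $D_{e'}$ and $D_e-D_{e'}+D_{e''}\geq D_{e''}/2$. By (\ref{scales}),
$$c_e\leq2\tau\rho\min\{\pi_i,\pi_l\}D_{e'},\qquad
c_e\leq2\tau\rho^2\min\{\pi_k,\pi_j\}D_{e''}.$$
Here we used $c_e\leq2\tau\mu_eD_e$ for $\pi_i$ and $\pi_k$, the inequality
$c_e\leq\rho c_{e'}$ for $\pi_l$, and $c_e\leq\rho^2c_{e''}$ for $\pi_j$. So, each new
transfer costs at most $2\tau\rho$.

Every such operation deletes a timed transfer and creates no new timed ones. Hence, the
second property holds after at most $n^2/2$ operations. The plan then has at most $3n^2/2$
transfers, and the free ones cost at most $2\tau+2\tau\rho n^2\leq4\tau$ in total.
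\end{proof}

\begin{proposition}\label{PropShort}
Under the condition (\ref{param}), $\Trev(P^0,P^1)\leq16\tau\ln(1/\tau)$.
\end{proposition}

\begin{proof}
{\em The schedule.} Take the plan of Proposition~\ref{PropPlan}. Let the original time $t$
serve as a clock. A timed transfer $e$ runs at rate $(c_e/R_e)J_e(t)$ when its pair is
regular, and at rate zero otherwise. Let $t_e$ be the supremum of its regular times. By
continuity, $G_e(t_e)>0$. For a free transfer $e'$, put
$$t_{e'}=\max\{t_e\,|\,e\mbox{ is timed and }e\to e'\},$$
or $t_{e'}=0$ if this set is empty. At $t=t_{e'}$ we stop the clock and make the transfer
$e'$ at the constant rate $\mu_{e'}D_{e'}/2$. This takes time $2\theta_{e'}$. Free
transfers with the same clock time are made one after another, in increasing order of
length. If $e'\to e''$ and both are free, then $t_{e'}\leq t_{e''}$ by the second property
of the plan. Together with (\ref{scales}), this shows that $e'$ is made before $e''$.

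The schedule defines a path from $P^0$ to $P^1$. We have to check that each transfer meets
a sufficiently large gap on this path. The gap of a transfer $e=(i,k)$ is at least
$$D_e-\frac{\mbox{amount received by }i\mbox{ so far}}{\pi_i}
-\frac{\mbox{amount given by }k\mbox{ so far}}{\pi_k}.$$
At an end $v$ of $e$, a transfer $e'$ for which $e\to_ve'$ fails subtracts less than
$\lambda D_e$. Over both ends, all these {\em small contributions} sum to at most
\begin{equation}\label{small}
3n^2\lambda D_e=\tfrac38\varepsilon D_e.
\end{equation}

{\em Gaps of the timed transfers.} Let $e$ be timed and regular at $t<t_e$. The timed
transfers have subtracted at most $a_i(t)+b_k(t)$. No free transfer $e'$ with $e\to e'$
has been made yet. Therefore, the gap is at least
$$G_e(t)-\tfrac38\varepsilon D_e\geq\tfrac12G_e(t)\geq\tfrac14\delta_e(t).$$

{\em Gaps of the free transfers.} Let $e'$ be free. Its own contribution is small, by
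(\ref{scales}). No free $e''$ with $e'\to e''$ has been made yet. Suppose that
$e'\to_ve''$ for a timed $e''$. If $t_{e'}=0$, then no timed transfer has started.
Otherwise, $t_{e'}=t_e$ for a timed $e$ with $e\to e'$, and the second property of the
plan gives $e\to_ve'$. Since $G_e(t_e)>0$, all the timed transfers together have subtracted
at most $D_e\leq\rho D_{e'}$ at the end $v$. Taking both ends and (\ref{small}) into
account, we see that throughout the transfer $e'$ its gap is at least
$$(1-2\rho-\tfrac38\varepsilon)D_{e'}\geq\tfrac12D_{e'}.$$

{\em The rates.} Give each active pair the symmetric equilibrium flux equal to the rate of
its transfer divided by its gap. Then our path solves (\ref{master}) for a reversible
process. During a free transfer $e'$ the flux is at most $\mu_{e'}$, so the process is
admissible there. The free transfers take time at most $8\tau$.

The flux of a timed transfer is at most $4J_e/\delta_e$. To estimate the sum of these
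fluxes at one state, put
$$V(t)=\sum_{e:\;D_e>0,\;G_e(t)\geq\varepsilon D_e}\frac{-\dot G_e(t)}{G_e(t)}.$$
Each term has integral at most $\ln(1/\varepsilon)$, so
$\int_0^\tau V\,\D t\leq n^2\ln n$. Fix $t$ and a state $i$ with $\dot a_i>0$. Let
$\pi_iU(r)$ be the sum of $J_e$ over the regular pairs $e=(i,k)$ with $\delta_e\leq r$. By
(\ref{weak}), $U(r)\leq\min\{r,\dot a_i\}$. For each of these pairs,
$V\geq\dot a_i/G_e\geq\dot a_i/\delta_e$. Hence, $U(r)=0$ for $r<\dot a_i/(1+V)$, and
$$\frac{1}{\pi_i}\sum_{e=(i,k)\;{\rm regular}}\frac{J_e}{\delta_e}
=\int_0^\infty\frac{U(r)}{r^2}\,\D r\leq\ln(1+V)+1.$$
The same bound holds for the pairs with donor $i$. Thus, while the clock runs, all exit
rates are at most $8(1+\ln(1+V(t)))$. A change of time and Jensen's inequality give
$$\Trev(P^0,P^1)\leq8\tau\left(2+\ln\left(1+\frac{n^2\ln n}{\tau}\right)\right).$$
By (\ref{param}), $1+n^3/\tau\leq\tau^{-3/2}$ and $2\leq\frac12\ln(1/\tau)$. The
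proposition follows.
\end{proof}

\section{Upper bounds for the price of detailed balance\label{Sec:upper}}

If the whole trajectory has to be reproduced, then we use a refinement of the second
decomposition theorem, which is proved in the Appendix.

\begin{theorem}\label{ThJumps}
For every process with a positive equilibrium on $n\geq3$ states and every its solution
$P(t)$, there exists a reversible process with the same equilibrium and the same solution.
At every time, each of its exit rates is at most $n-1$ times the original one, and its jump
rate is at most $2-\frac{1}{n-1}$ times the original one.
\end{theorem}

\begin{proof}
For given $w$ and $x$, consider the symmetric non-negative flux matrices that have the same
velocity at $x$ and satisfy the stated inequalities. They form a compact polytope, which is
non-empty by Proposition~\ref{PropSweep}. Its element of least Euclidean norm is a
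semialgebraic, hence Borel, function of $(w,x)$. Substitute $w(t)$ and $x(t)$ into this
function. The resulting fluxes are integrable, and $x(t)$ solves their equation
(\ref{master}).
\end{proof}

If only the ends are prescribed, then we can do much better in time.

\begin{theorem}\label{ThUpper}
For all $n\geq3$ and $T>0$,
$$\boxed{S(n,T)\leq\min\left\{n-1,\;16\ln\max\left\{\frac1T,\,32n^6\right\}\right\}.}$$
\end{theorem}

\begin{proof}
The bound $n-1$ follows from Theorem~\ref{ThJumps} by a change of time. Let
$\tau_0=1/(16n^6)$. For $T\leq\tau_0$, the second bound follows from
Proposition~\ref{PropShort}. For $T>\tau_0$, divide $[0,T]$ into $\lceil T/\tau_0\rceil$
equal intervals. Their length $\tau$ lies in $[\tau_0/2,\tau_0]$. On each interval the
distribution is either constant at equilibrium or covered by Proposition~\ref{PropShort}.
Concatenation gives $\Trev\leq16T\ln(1/\tau)\leq16T\ln(32n^6)$.
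\end{proof}

\section{Example: a geometric profile in a simple cycle\label{Sec:example}}

In this section the equilibrium is the equidistribution, $\pi_i=1/n$. Equation
(\ref{master}) is invariant under the changes $x\mapsto\alpha x+\beta$ ($\alpha\neq0$),
with the same $\alpha,\beta$ for all states. Therefore, we may work with any real vector
$y$ instead of $x$, and convert it into a positive distribution at the end.

\begin{proposition}\label{PropBurg}
Divide the states into a set $\mathcal A$ of $m\geq1$ states and its complement
$\mathcal B$. Let $y(t)\geq0$ solve (\ref{master}) for an admissible reversible process on
$[0,T']$, with $y_k(0)>0$ for $k\in\mathcal B$. Then
$$T'\geq\frac1m\sum_{k\in\mathcal B}\ln\frac{y_k(0)}{y_k(T')}.$$
\end{proposition}

\begin{proof}
Since $\dot y_k\geq-y_k$, these coordinates stay positive. By the symmetry of the fluxes,
$$\frac1n\frac{\D}{\D t}\sum_{k\in\mathcal B}\ln y_k
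=\sum_{\{k,l\}\subset\mathcal B}w_{kl}\frac{(y_k-y_l)^2}{y_ky_l}
+\sum_{i\in\mathcal A,\,k\in\mathcal B}w_{ik}\left(\frac{y_i}{y_k}-1\right)
\geq-\sum_{i\in\mathcal A}d_i\geq-\frac mn.$$
Integration gives the result.
\end{proof}

Take positive integers $m,L$ with $m+L\leq n$, and a number $M>1$. Label $m+L$ of the
states by $k=1-m,\ldots,L$ and connect them in the cycle
$$A_{1-m}\to\ldots\to A_0\to A_1\to\ldots\to A_L\to A_{1-m}$$
with unit rate constants. The initial profile is
$$y_k(0)=0\;\;(k\leq0),\qquad y_k(0)=M^k\;\;(1\leq k\leq L).$$
The other states take no part in this process and have $y=1$. The reversible process may
use all $n$ states.

We have $y_k(T)={\mathbb E}\,y_{k-\nu}(0)$, where $\nu$ is a Poisson variable with mean
$T$ and the index is cyclic. Let $1\leq k\leq L$. If $\nu\leq m$, then
$y_{k-\nu}(0)\leq M^{k-\nu}$. The event $\nu>m$ has probability at most $T^{m+1}/m!$. So,
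$$\frac{y_k(T)}{y_k(0)}\leq{\rm e}^{-T(1-1/M)}+\frac{M^LT^{m+1}}{m!}.$$
Apply Proposition~\ref{PropBurg} with $\mathcal A=\{1-m,\ldots,0\}$. Using
$\ln(1+s)\leq s$ and $m!\geq(m/{\rm e})^m$, we obtain
\begin{equation}\label{cyclebound}
\boxed{S(n,T)\geq\frac Lm\left(1-\frac1M-E\right),\qquad
E={\rm e}^TM^L\left(\frac{{\rm e}T}{m}\right)^m.}
\end{equation}
The mechanism is simple. The cycle lowers all $L$ logarithms at once. Under detailed
balance, this loss of entropy has to pass through the $m$ initially empty states, and each
of them can take it at rate at most one.

\begin{theorem}\label{ThLower}
The following statements hold for $n\geq3$.
\begin{enumerate}
\item $S(n,T)\to n-1$ as $T\to0$, for each $n$.
\item $S(n,T)\geq\frac1{14}\min\{n,\ln(n/T)\}$ for all $n$ and $T>0$.
\item $\liminf_{n\to\infty}S(n,T)/\ln n\geq1$ for each $T>0$.
\item For each $n$ and each $c<2-\frac1{n-1}$, there is a process with $N>0$ expected jumps
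such that every reversible process with the same equilibrium and the same initial and
final distributions has more than $cN$ expected jumps.
\end{enumerate}
In particular, neither constant in Theorem~\ref{ThJumps} can be reduced.
\end{theorem}

\begin{proof}
1. Take $m=1$ and $L=n-1$ in (\ref{cyclebound}). Let $T\to0$ and then $M\to\infty$. The
opposite inequality is in Theorem~\ref{ThUpper}.

2. First, $S(n,T)\geq1$. Indeed, the cycle $A_1\rightleftharpoons A_2$ with unit rate
constants multiplies $y=(1,-1,0,\ldots,0)$ by ${\rm e}^{-2T}$. No admissible process
reduces $\max_i|y_i|$ faster, because $|\dot y_i|\leq2\max_j|y_j|$.

Put $X=\min\{n,\ln(n/T)\}$. For $X\leq14$ there is nothing more to prove. For $X>14$, take
$$\ell=\min\left\{n-1,\left\lfloor\tfrac12\ln\tfrac nT\right\rfloor-2\right\}
\geq\frac X2-3,\qquad m=\left\lfloor\frac{n}{\ell+1}\right\rfloor,\qquad L=m\ell,\qquad
M={\rm e}.$$
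Then $m\geq n/(2\ell+2)\geq n{\rm e}^{-\ell-1}$ and
$T\leq n{\rm e}^{-2\ell-4}\leq m{\rm e}^{-\ell-3}$. Hence,
$E\leq{\rm e}^{T-2m}\leq1/{\rm e}$, and (\ref{cyclebound}) gives
$S(n,T)\geq\ell/4\geq X/8-3/4\geq X/14$.

3. Fix $h>0$ and take
$$M={\rm e}^h,\qquad m=\left\lfloor\frac{hn}{\ln n}\right\rfloor,\qquad
L=\left\lfloor\frac mh\left(\ln\frac mT-3\right)\right\rfloor.$$
Since $\ln m=\ln n-\ln\ln n+O(1)$, we have $m+L\leq n$ for large $n$, and
$L/m\sim h^{-1}\ln n$. Moreover, $E\leq{\rm e}^{T-2m}\to0$. The lower limit is therefore at
least $(1-{\rm e}^{-h})/h$. Let $h\to0$.

4. Take $m=1$ and $L=n-1$, rescale the profile to $y_0(0)=0$, $y_k(0)=M^{k-L}$, and put
$p_k=\alpha(1-y_k)$, where $1/\alpha=\sum_k(1-y_k(0))$. Under any process, $y$ stays in
$[0,1]^n$. All exit rates of the cycle are equal to one, so it makes $N=T$ jumps on
average.

Let $\Phi=\sum_{k=1}^L\varphi(y_k)$ with $\varphi(y)=2\ln y-y$. This function $\varphi$ is
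concave, and $\varphi'(y)=(2-y)/y\geq1$ on $(0,1]$. In a reversible process, the
transitions among $A_1,\ldots,A_L$ do not decrease $\Phi$. Therefore,
$$-\dot\Phi\leq n\sum_{k=1}^Lw_{0k}\varphi'(y_k)(y_k-y_0)
\leq n\sum_{k=1}^Lw_{0k}(2-y_k-y_0)=\frac1\alpha\sum_{k=1}^Lw_{0k}(x_0+x_k).$$
The last sum is a part of the jump rate. Hence, every reversible process with the same ends
has $N_{\rm rev}\geq\alpha(\Phi(0)-\Phi(T))$, where $\Phi$ is evaluated along the cycle. As
$T\to0$,
$$\frac{\alpha(\Phi(0)-\Phi(T))}{T}\to
\alpha\sum_{k=1}^L(2-y_k(0))\left(1-\frac{y_{k-1}(0)}{y_k(0)}\right).$$
As $M\to\infty$, we have $\alpha\to1/(n-1)$, and the sum tends to $2n-3$. It remains to
note that $\frac{2n-3}{n-1}=2-\frac1{n-1}$.
\end{proof}

\begin{corollary}\label{CorMain}
The two-sided estimate (\ref{main}) holds for $n\geq3$ and $0<T\leq\sqrt n$. For all
$T\geq1$, $S(n,T)\leq160\ln n$.
\end{corollary}

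\begin{proof}
Combine Theorems~\ref{ThUpper} and \ref{ThLower}. Use $32n^6\leq n^{10}$ and, for
$T\leq\sqrt n$, the inequality $\ln n\leq2\ln(n/T)$.
\end{proof}

\begin{remark}
The logarithmic lower bound tolerates relative errors. In the example of part~3, take
$p_k$ proportional to $y_k$ and allow each final probability to differ from its target by a
factor up to ${\rm e}^\sigma$, where $\sigma<T$ is fixed. The bound of
Proposition~\ref{PropBurg} decreases by at most $n\sigma/m$. The reversible time is then
still at least $h^{-1}(T(1-{\rm e}^{-h})-\sigma-o(1))\ln n$, and the coefficient is
positive for large $h$. However, the probabilities in this example span many orders of
magnitude. We claim no such lower bound for a fixed error in the $l_1$-distance.
\end{remark}

\section{Conclusion}

The cone of possible velocities does not distinguish general Markov processes from
processes with detailed balance. Bounds on speed do distinguish them, and we have measured
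the difference. For $n\geq3$ states, a fixed positive equilibrium and time-dependent
transitions between all pairs of states, the worst-case price of detailed balance is:
\begin{enumerate}
\item exactly $2-\frac1{n-1}$ in the expected number of jumps;
\item exactly $n-1$ in the exit rates, if the velocity or the trajectory is prescribed;
\item of order $\min\{n,\ln(n/T)\}$ in time, if the two ends are prescribed, the exit rates
are at most one, and $T\leq\sqrt n$.
\end{enumerate}
So, the second decomposition theorem has a quantitative form with a constant independent of
$n$ for the number of jumps, and has no such form for time.

Two questions remain open. For fixed $T$, our bounds place $S(n,T)/\ln n$ between $1-o(1)$
and $96+o(1)$, and we do not know its limit, if there is one. For $T\geq n$, our estimates
of $S(n,T)$ are only $1$ from below and $O(\ln n)$ from above.

\section*{Appendix. The second decomposition theorem with sharp constants}

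We use the first decomposition theorem \cite[Appendix~B]{Maxallent}: every non-negative
flux matrix that satisfies the balance condition is a linear combination, with non-negative
coefficients, of the flux matrices of simple directed cycles with unit flux.

\begin{proposition}\label{PropSweep}
For every balanced non-negative flux matrix $w$ and every $x\geq0$, there exists a
symmetric non-negative flux matrix $w'$ with the same right hand side of (\ref{master}) at
$x$, such that its row sums $d'_i$ satisfy
$$d'_i\leq(n-1)d_i\;\;(i=1,\ldots,n),\qquad
\sum_id'_ix_i\leq\left(2-\frac1{n-1}\right)\sum_id_ix_i.$$
\end{proposition}

\begin{proof}
All the conditions are linear in $(w,w')$. Therefore, it is sufficient to treat a simple
cycle with unit flux on $m\leq n$ states, using only these states. We may assume that their
ratios $x_i$ are distinct. The general case follows by a limit, since the fluxes $w'$ are
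bounded.

Let $j$ be the predecessor of $i$ in the cycle, and let $I_i$ be the open interval between
$x_i$ and $x_j$. Call $i$ a receiver if $x_i<x_j$, and a donor otherwise. Then $\D p_i/\D t$
is the length of $I_i$ for a receiver, and minus this length for a donor.

Move a level $z$ down from $x_{\max}$ to $x_{\min}$, the extreme ratios in the cycle. We
keep the intervals containing $z$ matched in {\em couples}, one receiver with one donor.
When $z$ passes the ratio of a state, there are three possibilities.
\begin{enumerate}
\item The state is a local maximum of $x$ along the cycle. Two intervals of opposite types
begin. They form a new couple.
\item The state is not a local extremum. One interval ends and another of the same type
begins. The new interval takes over the partner, so one couple ends and one begins.
\item The state is a local minimum. Two intervals of opposite types end. If they are
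partners, then their couple ends; this is always the case at $x_{\min}$. Otherwise, two
couples end, and the two remaining partners form a new couple.
\end{enumerate}

Let a couple with receiver $i$ and donor $k$ exist for $\alpha<z<\beta$. Then
$x_i\leq\alpha<\beta\leq x_k$. Add
$$s=\frac{\beta-\alpha}{x_k-x_i}\leq1$$
to both $w'_{ik}$ and $w'_{ki}$. This moves probability from $k$ to $i$ at rate
$\beta-\alpha$. Each interval $I_i$ is partitioned by the couples in which it takes part.
Hence, $w'$ has the required velocity. At most one couple begins at each state and none
begins at $x_{\min}$. So, there are at most $m-1$ couples, and $d'_i\leq m-1$.

A couple contributes $s(x_i+x_k)$ to the jump rate. This is at most $\alpha+\beta$, because
$\beta x_i\leq\alpha x_k$. In the sum of $\alpha+\beta$ over all couples, a local maximum
is counted once and a non-extremal ratio twice. A local minimum is counted at most three
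times, and $x_{\min}$ only once. Let $\Sigma_+$ and $\Sigma_-$ be the sums of the local
maxima and minima. The difference $\Sigma_+-\Sigma_-$ is half the total variation of $x$
around the cycle, so it is at least $x_{\max}-x_{\min}$. With the sums taken over the
cycle, we obtain
$$\sum_id'_ix_i\leq2\sum_ix_i-\Sigma_++\Sigma_--2x_{\min}
\leq2\sum_ix_i-x_{\max}-x_{\min}.$$
Finally, $\sum_ix_i\leq(m-1)(x_{\max}+x_{\min})$. Therefore, the right hand side is at most
$(2-\frac1{m-1})\sum_ix_i$.
\end{proof}

\end{document}
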